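\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\title{Quantization with Any Number of Levels Can Enhance\\ Feature Discrimination Exactly Above a Critical Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantized feature can have a larger ratio of inter-class to intra-class scatter than the feature it replaces. For two standardized Gaussian classes with means $\pm\mu$, Lu, Chen and Li derived inequalities under which a binary or ternary quantizer has this property, and found numerically that they can be satisfied when $\mu$ is large. We determine when enhancement is possible, for every number $K$ of levels and over all quantizers. The best attainable gain is strictly increasing in $\mu$, and it exceeds one if and only if $\mu$ exceeds a critical value $\mu_K$. These values decrease strictly, with $K\mu_K^2\to\frac12(3\sqrt3\,\pi)^{1/2}$. The optimal quantizer is unique and symmetric. For $K=2,3$ it is the usual binary or ternary quantizer, which gives exact equations for $\mu_2\approx0.7648$ and $\mu_3\approx0.6635$. Finally, the Gaussian model is exceptional: for every other noise density of finite variance, a fixed number of levels permits enhancement at all separations.
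\end{abstract}

\section{Introduction}

Features are quantized to save memory and computation, and a quantizer is commonly judged by its reconstruction error. For classification this can be misleading. Binary and ternary codes reconstruct a feature poorly, yet simple classifiers sometimes perform better on them than on the original data \citep{lu2022}.

\citet{lu2025} proposed to explain this through feature discrimination, the ratio of inter-class to intra-class scatter. They consider the classes $N(\pm\mu,1-\mu^2)$. Their two main theorems, one for binary and one for ternary quantization, express enhancement at a threshold $\tau$ as an inequality in $\mu$ and $\tau$. Whether that inequality has a solution is examined numerically, and solutions are reported for $\mu\in(0.76,1)$ and $\mu\in(0.66,1)$, respectively. This leaves open whether there is a single transition, whether other quantizers of the same size do better, and what happens with more levels or with other distributions.

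The present paper settles these questions. We show that each number $K$ of levels has exactly one critical separation, and we find its asymptotic value with the sharp constant. The main step is to prove that the optimal gain increases with the separation, although the optimal thresholds move with $\mu$ and have no explicit formula. A variance inequality for step functions reduces this to an estimate on two adjacent cells. That estimate follows from the optimality condition at their common boundary and does not involve $K$.

Several earlier results are related. Quantizers that maximize a distance or a deflection between two hypotheses are classical in detection theory \citep{poor1977,kassam1977,picinbono1988}. \citet{gomadam2007} show that the posterior mean maximizes a generalized signal-to-noise ratio among all maps, and compare it with linear and hard-decision maps. Our reduction to quantizing the posterior mean is this known principle. Uniqueness of optimal quantizers is known for log-concave sources \citep{trushkin1982,kieffer1983}, and \citet{nguyen2020} study it for binary quantizers that maximize mutual information. Our uniqueness proof is a monotonicity argument in the same tradition, but the posterior mean here need not have a log-concave density. \citet{guo2011} prove a single-crossing property for the minimum mean-square error of unconstrained estimators in Gaussian noise. We know of no earlier monotonicity or single-crossing theorem of this kind for estimators restricted to $K$ values.

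\section{Problem Formulation}

We keep the criterion of \citet{lu2025} and enlarge the families of quantizers and distributions.

\subsection{Quantization functions}

A \emph{$K$-level quantizer} is any measurable $f:\mathbb R\to\mathbb R$ with at most $K$ values. Its outputs are arbitrary, and its cells need not be intervals. The usual binary and ternary quantizers are
\[
f_b(x;\tau)=\mathbf 1_{\{x>\tau\}}\quad(\tau\in\mathbb R),\qquad
f_t(x;\tau)=\mathbf 1_{\{x>\tau\}}-\mathbf 1_{\{x<-\tau\}}\quad(\tau\ge0).
\]
The least $K$-level quantization error of a random variable $V$ is
\[
q_K(V)=\inf_{|C|\le K}E\min_{c\in C}(V-c)^2 .
\]
We write $d_K$ for its value when $V\sim N(0,1)$.

\subsection{Data distributions}

Let the noise $W$ have a density, mean $0$ and variance $1$. The two classes are distributed as
\[
X=\mu+\sigma W,\qquad Y=-\mu+\sigma W,\qquad \mu\in(0,1),\quad\sigma=\sqrt{1-\mu^2},
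\]
so that their balanced mixture is standardized. We call $\mu$ the \emph{separation}. The data are \emph{Gaussian} if $W\sim N(0,1)$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\subsection{Feature discrimination}

\begin{definition}[Discrimination; \citealp{lu2025}]
For independent samples $X_1,X_2$ of $X$ and $Y_1,Y_2$ of $Y$, let
\[
D(f)=\frac{E[(f(X_1)-f(Y_1))^2]}{E[(f(X_1)-f(X_2))^2]+E[(f(Y_1)-f(Y_2))^2]}.
\]
Write $D$, $D_b(\tau)$ and $D_t(\tau)$ for its values at the identity, $f_b(\cdot;\tau)$ and $f_t(\cdot;\tau)$.
\end{definition}

If the denominator vanishes, we set $D(f)=\infty$ when the numerator is positive and $D(f)=\frac12$ otherwise. Expanding the squares gives
\begin{equation}\label{eq:fisher}
D(f)=\frac12+\frac{\ell^2}{v},\qquad
\ell=\frac{Ef(X)-Ef(Y)}2,\qquad v=\frac{\Var f(X)+\Var f(Y)}2 .
\end{equation}
In particular, $D=\frac12+\mu^2/\sigma^2$.

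\begin{definition}[Optimal gain]
Let $D_K$ be the supremum of $D(f)$ over all $K$-level quantizers. The optimal gain is $G_K=(D_K-\frac12)/(D-\frac12)$.
\end{definition}

\subsection{Goal}

Some $K$-level quantizer enhances discrimination exactly when $G_K>1$. We seek all pairs $(K,\mu)$ for which this holds, and the quantizers that attain $D_K$.

\section{Discrimination Analysis}\label{sec:analysis}

\subsection{Theoretical results}

\begin{theorem}[Critical separation]\label{thm:main}
Consider Gaussian data and any $K\ge2$. The gain $G_K$ is continuous and strictly increasing in $\mu\in(0,1)$. It tends to $1-d_K<1$ as $\mu\to0$ and to $\infty$ as $\mu\to1$. Hence $G_K=1$ at a unique point $\mu_K$, and
\[
\text{some $K$-level quantizer has }D(f)>D\quad\Longleftrightarrow\quad\mu>\mu_K .
\]
Moreover, $\mu_2>\mu_3>\cdots$ and
\begin{equation}\label{eq:law}
\lim_{K\to\infty}K\mu_K^2=\tfrac12\sqrt{3\sqrt3\,\pi}=2.020\ldots
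\end{equation}
\end{theorem}

\begin{theorem}[Optimal quantizer]\label{thm:unique}
Consider Gaussian data, $K\ge2$ and $\mu\in(0,1)$. For thresholds $-\infty=\tau_0<\tau_1<\dots<\tau_K=\infty$, put $I_j=(\tau_{j-1},\tau_j)$ and
\[
c_j=\frac{P(X\in I_j)-P(Y\in I_j)}{P(X\in I_j)+P(Y\in I_j)} .
\]
The system
\begin{equation}\label{eq:system}
2\tanh(\mu\tau_j/\sigma^2)=c_j+c_{j+1},\qquad 1\le j<K,
\end{equation}
has exactly one solution, and it satisfies $\tau_{K-j}=-\tau_j$. The corresponding quantizer $\sum_jc_j\mathbf 1_{I_j}$ attains $D_K$. It is the only maximizer, up to null sets and invertible affine changes of the output.
\end{theorem}

\begin{theorem}[Binary and ternary quantization]\label{thm:bt}
Consider Gaussian data.
\begin{enumerate}
\item[(a)] $D_b(\tau)$ is even and strictly decreasing in $|\tau|$, and $D_b(0)=D_2$. The value $\mu_2$ is the unique root in $(0,1)$ of
\begin{equation}\label{eq:mu2}
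2\Phi\big(\mu/\sqrt{1-\mu^2}\big)-1=\mu .
\end{equation}
The set $\{\tau:D_b(\tau)>D\}$ is empty for $\mu\le\mu_2$, and is a bounded interval containing $0$ for $\mu>\mu_2$.
\item[(b)] Put $\alpha=\Phi(\frac{-\tau-\mu}\sigma)$ and $\beta=\Phi(\frac{-\tau+\mu}\sigma)$. The equation
\begin{equation}\label{eq:tau3}
2\tanh(\mu\tau/\sigma^2)=\frac{\beta-\alpha}{\beta+\alpha}
\end{equation}
has a unique positive root $\tau^*$. The function $D_t$ increases strictly on $[0,\tau^*]$ and decreases strictly afterwards, and $D_t(\tau^*)=D_3$. The value $\mu_3$ is the unique $\mu$ for which $(\beta-\alpha)^2=\mu^2(\alpha+\beta)$ at $\tau^*$. The set $\{\tau\ge0:D_t(\tau)>D\}$ is empty for $\mu\le\mu_3$, and is a bounded interval containing $\tau^*$ for $\mu>\mu_3$. It contains $0$ if and only if $\mu>\mu_2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Non-Gaussian data]\label{thm:ng}
Let $W$ have any density with mean $0$ and variance $1$. There is a finite $K$ such that $D_K>D$ for every $\mu\in(0,1)$ if and only if $W$ is not Gaussian.
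\end{theorem}

\noindent\textbf{Remarks:} The proofs are in Appendix~\ref{sec:proofs}. 1) By \eqref{eq:law}, the least number of levels that can enhance a weak Gaussian feature is asymptotic to $2.020\ldots/\mu^2$. Thus $2\log_2(1/\mu)+O(1)$ bits are necessary and sufficient. 2) Theorem~\ref{thm:bt} proves the advantage of ternary over binary quantization that \citet{lu2025} observed. It also shows that asymmetric thresholds, other output values and disconnected cells cannot improve on these two quantizers. 3) In Theorem~\ref{thm:ng}, $K$ depends on the noise density and the quantizer may depend on $\mu$. 4) All the statements concern the scatter ratio. No quantizer can reduce the Bayes error.

\subsection{Numerical validation}

The following approximate values serve as a check and are not used in the proofs. Equation \eqref{eq:mu2} has its root at $\mu/\sigma\approx1.187$, so $\mu_2\approx0.7648$. The equations in Theorem~\ref{thm:bt}(b) give $\mu/\sigma\approx0.887$ and $\mu_3\approx0.6635$. These refine the endpoints $0.76$ and $0.66$ of \citet{lu2025}. At $\mu=0.8$ we obtain $G_2\approx1.13$, $G_3\approx1.37$ and $\tau^*\approx0.22$. For this $\mu$ they report the enhancing thresholds $[-0.2,0.2]$ and $[0,0.5]$, which have the form given by Theorem~\ref{thm:bt}.

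\section{Conclusion}

For two Gaussian classes, enhancement by $K$-level quantization has a single transition, at a separation of order $K^{-1/2}$ with an explicit constant. The best quantizer is the unique solution of its stationarity equations. Among noise densities of finite variance, only the Gaussian requires an unbounded number of levels as the separation varies. We have allowed arbitrary output values. Whether the transition remains unique when $K\ge4$ and the outputs must be equally spaced is not addressed here.

\begin{thebibliography}{99}
\bibitem[Chernoff(1981)]{chernoff1981} H.~Chernoff. A note on an inequality involving the normal distribution. \emph{Annals of Probability}, 9, 1981.
\bibitem[Ernst et~al.(2019)]{ernst2019} M.~Ernst, G.~Reinert, and Y.~Swan. First order covariance inequalities via Stein's method. arXiv:1906.08372, 2019.
\bibitem[Gomadam and Jafar(2007)]{gomadam2007} K.~S. Gomadam and S.~A. Jafar. Optimal relay functionality for SNR maximization in memoryless relay networks. \emph{IEEE Journal on Selected Areas in Communications}, 25, 2007. arXiv:cs/0510002.
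\bibitem[Graf and Luschgy(2000)]{graf2000} S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.
\bibitem[Guo et~al.(2011)]{guo2011} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u. Estimation in Gaussian noise: Properties of the minimum mean-square error. \emph{IEEE Transactions on Information Theory}, 57, 2011.
\bibitem[Karlin and Novikoff(1963)]{karlin1963} S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13, 1963.
\bibitem[Karlin et~al.(1961)]{karlin1961} S.~Karlin, F.~Proschan, and R.~E. Barlow. Moment inequalities of P\'olya frequency functions. \emph{Pacific Journal of Mathematics}, 11, 1961.
\bibitem[Kassam(1977)]{kassam1977} S.~A. Kassam. Optimum quantization for signal detection. \emph{IEEE Transactions on Communications}, 25, 1977.
\bibitem[Kieffer(1983)]{kieffer1983} J.~C. Kieffer. Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Transactions on Information Theory}, 29, 1983.
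\bibitem[Lu et~al.(2022)]{lu2022} W.~Lu, M.~Chen, K.~Guo, and W.~Li. Ternary and binary quantization for improved classification. arXiv:2203.16798, 2022.
\bibitem[Lu et~al.(2025)]{lu2025} W.~Lu, M.~Chen, and W.~Li. Binary and ternary quantization can enhance feature discrimination. arXiv:2504.13792, 2025.
\bibitem[Nguyen and Nguyen(2020)]{nguyen2020} T.~Nguyen and T.~Nguyen. On the uniqueness of binary quantizers for maximizing mutual information. arXiv:2001.01836, 2020.
\bibitem[Picinbono and Duvaut(1988)]{picinbono1988} B.~Picinbono and P.~Duvaut. Optimum quantization for detection. \emph{IEEE Transactions on Communications}, 36, 1988.
\bibitem[Poor and Thomas(1977)]{poor1977} H.~V. Poor and J.~B. Thomas. Applications of Ali--Silvey distance measures in the design of generalized quantizers for binary decision systems. \emph{IEEE Transactions on Communications}, 25, 1977.
\bibitem[Trushkin(1982)]{trushkin1982} A.~V. Trushkin. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. \emph{IEEE Transactions on Information Theory}, 28, 1982.
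\end{thebibliography}

\appendix
\section{Proofs for Section \ref{sec:analysis}}\label{sec:proofs}

\subsection{Preliminaries}

We use three published facts.
\begin{enumerate}
\item[(F1)] If $V$ has a density and finite variance, then $q_K(V)$ is attained and $q_{K+1}(V)<q_K(V)$. Every minimizing set has exactly $K$ points. Each is the conditional mean of $V$ on its nearest-neighbor cell, which has positive probability \citep[Theorems 4.1 and 4.12]{graf2000}.
\item[(F2)] If $V$ has density $\rho$ and $E|V|^3<\infty$, then $K^2q_K(V)\to\frac1{12}(\int\rho^{1/3})^3$ \citep[Theorem 6.2]{graf2000}. In particular, $K^2d_K\to\sqrt3\,\pi/2$.
\item[(F3)] If $U\ge0$ has a log-concave density, then $\Var U\le(EU)^2$ \citep{karlin1961}.
\end{enumerate}

\paragraph{Reduction to estimation.} Divide the data by $\sigma$, and put $a=\mu/\sigma$ and $t=\tau/\sigma$. The parameter $a$ increases from $0$ to $\infty$ with $\mu$. The mixture becomes $Z=aS+W$, where the label $S$ is uniform on $\{\pm1\}$ and independent of $W$. Let
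\[
e(f,a)=E(S-f(Z))^2,\qquad e_K(a)=\inf\{e(f,a): f\text{ is a $K$-level quantizer}\}.
\]
In the notation of \eqref{eq:fisher}, $\Cov(S,f(Z))=\ell$ and $\Var f(Z)=v+\ell^2$. Linear regression therefore gives
\begin{equation}\label{eq:reg}
\min_{r,s\in\mathbb R}e(rf+s,a)=\frac1{D(f)+1/2},\qquad\text{and hence}\qquad
G_K=\frac{1-e_K}{a^2e_K}.
\end{equation}
Let $T(Z)=E[S\mid Z]$. Then $e(f,a)=1-ET(Z)^2+E(T(Z)-f(Z))^2$. The linear map $L(z)=az/(1+a^2)$ has $e(L,a)=1/(1+a^2)$. Thus
\begin{equation}\label{eq:gap}
1-e_K=ET(Z)^2-q_K(T(Z)),\qquad
\frac1{1+a^2}-e_K=E(T(Z)-L(Z))^2-q_K(T(Z)).
\end{equation}
The second quantity has the sign of $G_K-1$.

In the definition of $e_K$ we may assume $|f|\le1$. If $\rho$ is the density of $W$, such $f$ satisfy $|e(f,a)-e(f,a')|\le4\|\rho(\cdot-a)-\rho(\cdot-a')\|_1$. So $e_K$ is continuous in $a$.

From here until Section~\ref{sec:ng}, the data are Gaussian. The class densities are $p_\pm(z)=\varphi(z\mp a)$. With $p=(p_++p_-)/2$, we have
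\[
T(z)=\tanh(az),\qquad p_\pm=(1\pm T)p .
\]
Apply (F1) to $T(Z)$. It shows that $e_K$ is attained, and that every minimizer is almost everywhere a step function with thresholds $t_1<\dots<t_{K-1}$ and outputs $c_j$ satisfying
\begin{equation}\label{eq:lloyd}
c_j=E[S\mid t_{j-1}<Z<t_j],\qquad 2T(t_j)=c_j+c_{j+1}.
\end{equation}
Here $t_0=-\infty$ and $t_K=\infty$. This is the system \eqref{eq:system}.

\paragraph{Two adjacent cells.} For $\theta\in\mathbb R$ and $h\in(0,\infty]$, define
\[
M(\theta,h)=\int_0^he^{\theta u-u^2/2}\,du,\qquad m(\theta,h)=\partial_\theta\log M(\theta,h),
\]
\[
\xi(s,h)=\frac12\log\frac{M(s+a,h)}{M(s-a,h)}=\frac12\int_{s-a}^{s+a}m(\theta,h)\,d\theta .
\]
Then $m$ and $\partial_\theta m$ are the mean and variance of a variable $U\sim N(\theta,1)$ conditioned on $(0,h)$. Applying (F3) to $U$, and to $h-U$ when $h<\infty$, gives
\begin{equation}\label{eq:cv}
0<\partial_\theta m\le\min\{m^2,(h-m)^2\}.
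\end{equation}
For finite $h$, put $R=e^{\theta h-h^2/2}/M$. Then $\partial_\theta R=(h-m)R$, and
\begin{equation}\label{eq:mixed}
\partial_hm=(h-m)R>0,\qquad
\partial_\theta\partial_hm=\big[(h-m)^2-\partial_\theta m\big]R\ge0 .
\end{equation}
The functions $M,m,\xi$ are continuous up to $h=\infty$. It follows that $\xi$ is positive and strictly increasing in each argument.

Consider adjacent cells $(t-k,t)$ and $(t,t+h)$, with $k,h\in(0,\infty]$. Under $p_\pm$, their probabilities are $p_\pm(t)M(t\mp a,k)$ and $p_\pm(t)M(-t\pm a,h)$. The conditional means of $S$ on them are therefore
\[
c_L=\tanh(at-\xi(t,k)),\qquad c_R=\tanh(at+\xi(-t,h)).
\]
Write $T=T(t)$, $x=\tanh\xi(-t,h)$ and $y=\tanh\xi(t,k)$. The addition formula for $\tanh$ gives
\begin{equation}\label{eq:steps}
c_R-T=\frac{1-T^2}{1/x+T}>0,\qquad T-c_L=\frac{1-T^2}{1/y-T}>0 .
\end{equation}
Hence $2T-c_L-c_R$ has the same sign as
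\begin{equation}\label{eq:psi}
\Psi(t,k,h)=2T+\frac1x-\frac1y=2\tanh(at)+\coth\xi(-t,h)-\coth\xi(t,k).
\end{equation}
The function $\Psi$ is strictly increasing in $t$ and in $k$, and strictly decreasing in $h$. The second equation of \eqref{eq:lloyd} says that $\Psi=0$ at every threshold.

\subsection{Proof of Theorem \ref{thm:main}}

We begin with a step-function version of the inequality of \citet{chernoff1981}. Its proof adapts the known route to variance bounds through Hoeffding's covariance identity; see \citet{ernst2019} and the references there.

\begin{lemma}\label{lem:var}
Let $V\sim N(\theta,1)$, and let $f$ be a step function with jumps $\Delta_j$ at $t_1<\dots<t_{K-1}$. Put $z_j=E[V\mid t_{j-1}<V<t_j]$ and $\delta_j=z_{j+1}-z_j>0$. Then
\[
\Var f(V)\le\sum_j\frac{\Delta_j^2}{\delta_j}\,\varphi(t_j-\theta).
\]
\end{lemma}

\begin{proof}
Let $\kappa_{ij}=\Cov(\mathbf 1_{\{V>t_i\}},\mathbf 1_{\{V>t_j\}})\ge0$. The conditional mean of $V$ given its cell is $z_1+\sum_j\delta_j\mathbf 1_{\{V>t_j\}}$. Hence
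\[
\sum_j\kappa_{ij}\delta_j=\Cov(\mathbf 1_{\{V>t_i\}},V)=\varphi(t_i-\theta).
\]
Now insert $2\Delta_i\Delta_j\le\Delta_i^2\delta_j/\delta_i+\Delta_j^2\delta_i/\delta_j$ into $\Var f(V)=\sum_{i,j}\kappa_{ij}\Delta_i\Delta_j$.
\end{proof}

The next lemma concerns a single cell. Let $\omega(u)=u-\frac1{4u}$, which is strictly increasing and concave on $(0,\infty)$.

\begin{lemma}\label{lem:cell}
Let $A=a\,m(s+a,h)$, $B=a\,m(s-a,h)$ and $x=\tanh\xi(s,h)$. Then
\[
0<\frac1B-\frac1A\le2,\qquad \frac2{A+B}<\omega(1/x).
\]
\end{lemma}

\begin{proof}
We suppress $h$, use primes for $\partial_\theta$, and write $\xi=\xi(s,h)$. By \eqref{eq:cv},
\[
\frac1B-\frac1A=\frac1a\int_{s-a}^{s+a}\frac{m'}{m^2}\in(0,2],\qquad
\gamma:=\frac12\log\frac AB=\frac12\int_{s-a}^{s+a}\frac{m'}m\in(0,\xi].
\]
For some $C>0$ we have $M(s\pm a)=Ce^{\pm\xi}$, and then $aM'(s\pm a)=C\sqrt{AB}\,e^{\pm(\xi+\gamma)}$. The function $M'$ is the Laplace transform of a positive measure, so it is log-convex. Therefore
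\[
2C\sinh\xi=\int_{-1}^1aM'(s+ar)\,dr\le C\sqrt{AB}\int_{-1}^1e^{r(\xi+\gamma)}dr
=2C\sqrt{AB}\,\frac{\sinh(\xi+\gamma)}{\xi+\gamma}.
\]
Put $g=\tanh\gamma\in(0,x]$. Since $(A+B)/2=\sqrt{AB}\cosh\gamma$, the series for $\artanh$ gives
\[
\frac{A+B}{2x}\ge\frac{\xi+\gamma}{x+g}=\sum_{n\ge0}\frac{x^{2n+1}+g^{2n+1}}{(2n+1)(x+g)}.
\]
The term $n=0$ is $1$. The term $n=1$ is $(x^2-xg+g^2)/3\ge x^2/4$. Each term with $n\ge2$ is at least $x^{2n}/(4n+2)>(x^2/4)^n$. The sum thus exceeds $1/(1-x^2/4)$, which is the second claim.
\end{proof}

The following estimate is where the optimality of the thresholds enters.

\begin{lemma}\label{lem:pair}
Suppose $\Psi(t,k,h)=0$. Let $\delta^\pm$ be the conditional mean of $Z$ on $(t,t+h)$ minus its conditional mean on $(t-k,t)$, both taken under $p_\pm$. With $T=T(t)$ and $\Delta=c_R-c_L$,
\[
\frac\Delta2\left(\frac{1+T}{\delta^+}+\frac{1-T}{\delta^-}\right)<a(1-T^2).
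\]
\end{lemma}

\begin{proof}
Reflection replaces $(t,k,h)$ by $(-t,h,k)$, changes the signs of $T$ and $\Psi$, preserves $\Delta$, and exchanges $\delta^+$ with $\delta^-$. So we may assume $t\ge0$. Put
\[
A=a\,m(-t+a,h),\quad B=a\,m(-t-a,h),\quad A'=a\,m(t+a,k),\quad B'=a\,m(t-a,k).
\]
Then $a\delta^+=A+B'$ and $a\delta^-=B+A'$. Let $w=\frac12(1/x+1/y)$. Since $\Psi=0$, we have $1/x+T=1/y-T=w$, and \eqref{eq:steps} gives $\Delta=2(1-T^2)/w$. The claim is therefore
\begin{equation}\label{eq:target}
\frac{1+T}{A+B'}+\frac{1-T}{B+A'}<w .
\end{equation}

\emph{Step 1: the left side of \eqref{eq:target} is at most $\Lambda:=\frac1{A+B'}+\frac1{B+A'}$.} This is clear for $t=0$. For $t>0$ it suffices to show $A-B\ge A'-B'$.

From $1/y-1/x=2T>0$ we get $\xi(-t,h)>\xi(t,k)>\xi(-t,k)$. Hence $k<h$, and some $h_0\in(k,h)$ satisfies $\xi(-t,h_0)=\xi(t,k)$. Equivalently, there is $C>0$ with
\begin{equation}\label{eq:match}
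M(-t\pm a,h_0)=C\,M(t\pm a,k)\qquad\text{for both signs.}
\end{equation}
For $u>0$ let
\[
\psi(u)=e^{-u^2/2}\big(e^{-tu}\mathbf 1_{\{u<h_0\}}-Ce^{tu}\mathbf 1_{\{u<k\}}\big).
\]
By \eqref{eq:match}, $\int\psi(u)e^{\pm au}du=0$. The function $\psi$ is positive on $(k,h_0)$, and $e^{-tu}-Ce^{tu}$ is decreasing. So for some $u_1\in[0,k)$, we have $\psi\le0$ on $(u_1,k)$ and $\psi\ge0$ elsewhere.

We now use the sign-change argument of \citet{karlin1963}. Let $F$ be convex on $(0,\infty)$, and let $F_0$ be its secant line through the points with abscissae $e^{2au_1}$ and $e^{2ak}$. Then $(F-F_0)(e^{2au})\psi(u)\ge0$, while $\int F_0(e^{2au})e^{-au}\psi(u)\,du=0$. Hence $\int F(e^{2au})e^{-au}\psi(u)\,du\ge0$. The choices $F(r)=r\log r$ and $F(r)=-\log r$ give
\[
\int ue^{au}\psi(u)\,du\ge0\ge\int ue^{-au}\psi(u)\,du .
\]
In view of \eqref{eq:match}, these say that $a\,m(-t+a,h_0)\ge A'$ and $a\,m(-t-a,h_0)\le B'$. By \eqref{eq:mixed}, the difference $m(-t+a,\cdot)-m(-t-a,\cdot)$ is nondecreasing. Since $h>h_0$, we obtain $A-B\ge A'-B'$.

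\emph{Step 2: $\Lambda<w$.} Put $\Lambda_0=\frac1{A+B}+\frac1{A'+B'}$. Direct expansion gives
\[
1-\frac{\Lambda_0}\Lambda=1-\frac{(A+B')(B+A')}{(A+B)(A'+B')}=\frac{(A-A')(B'-B)}{(A+B)(A'+B')}.
\]
The inequality $rs\le(r+s)^2/4$ and the first part of Lemma~\ref{lem:cell} give
\[
\frac{(A-A')(B'-B)}{ABA'B'}=\Big(\frac1{A'}-\frac1A\Big)\Big(\frac1B-\frac1{B'}\Big)
\le\frac14\Big[\Big(\frac1B-\frac1A\Big)-\Big(\frac1{B'}-\frac1{A'}\Big)\Big]^2\le1 .
\]
The arithmetic--geometric mean and Cauchy--Schwarz inequalities give
\[
4\Lambda^2\le\Big(\frac1{\sqrt{AB'}}+\frac1{\sqrt{BA'}}\Big)^2
\le\Big(\frac1A+\frac1B\Big)\Big(\frac1{B'}+\frac1{A'}\Big)=\frac{(A+B)(A'+B')}{ABA'B'} .
\]
The three displays together yield $1-\Lambda_0/\Lambda\le1/(4\Lambda^2)$, that is, $\omega(\Lambda)\le\Lambda_0$. By the second part of Lemma~\ref{lem:cell} and concavity,
\[
\omega(\Lambda)\le\Lambda_0<\tfrac12\big(\omega(1/x)+\omega(1/y)\big)\le\omega(w).
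\]
Thus $\Lambda<w$, and \eqref{eq:target} follows.
\end{proof}

\paragraph{Monotonicity.} Fix $a>0$, and let $f$ attain $e_K(a)$. Write $e=e(f,a)$, $\Delta_j=c_{j+1}-c_j$ and $T_j=T(t_j)$. By \eqref{eq:lloyd}, $Ef(Z)=0$ and $\ell=E[Sf(Z)]=Ef(Z)^2=1-e$. The outputs are distinct and lie in $(-1,1)$, so $0<e<1$. Also,
\[
v=Ef(Z)^2-\ell^2=e(1-e).
\]

Now hold $f$ fixed and differentiate in $a$. By \eqref{eq:lloyd}, the jumps of $(f-1)^2$ and $(f+1)^2$ at $t_j$ are $-2\Delta_j(1-T_j)$ and $2\Delta_j(1+T_j)$. Hence
\[
-\partial_ae(f,a)=\sum_j\Delta_j\big[(1-T_j)p_+(t_j)+(1+T_j)p_-(t_j)\big]
=2\sum_j\Delta_jp(t_j)(1-T_j^2).
\]
Apply Lemma~\ref{lem:var} to each class, and then Lemma~\ref{lem:pair} at each threshold. This gives
\[
e(1-e)=v\le\sum_j\frac{\Delta_j^2}2\,p(t_j)\Big(\frac{1+T_j}{\delta_j^+}+\frac{1-T_j}{\delta_j^-}\Big)
<a\sum_j\Delta_jp(t_j)(1-T_j^2)=-\frac a2\,\partial_ae(f,a).
\]
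Consequently, at the chosen value of $a$,
\[
\partial_a\log\frac{1-e(f,a)}{a^2e(f,a)}=\frac{-\partial_ae(f,a)}{e(1-e)}-\frac2a>0 .
\]
By \eqref{eq:reg}, the ratio inside the logarithm is at most $G_K$ at every separation, with equality at the chosen one. So $G_K(a')>G_K(a)$ for all $a'$ slightly larger than $a$. This holds for every $a$, and $G_K$ is continuous. Its maximum on any interval $[a_1,a_2]$ is therefore attained only at $a_2$. Thus $G_K$ is strictly increasing.

\paragraph{Endpoint limits.} The sign function gives $e_K\le4\Phi(-a)$, so $G_K\to\infty$ as $a\to\infty$. As $a\to0$, we have $T(Z)/a\to W$ in $L^2$. The functional $\sqrt{q_K}$ is $1$-Lipschitz on $L^2$ by the triangle inequality. So \eqref{eq:gap} gives $(1-e_K)/a^2\to1-d_K$, and $G_K\to1-d_K$. This proves that $\mu_K$ exists and is unique. By (F1) and \eqref{eq:gap}, $G_{K+1}>G_K$, so $\mu_{K+1}<\mu_K$.

\paragraph{Asymptotics.} Fix $c>0$, put $a=\sqrt{c/K}$, and let $K\to\infty$. Since $|\tanh u-u+u^3/3|\le C|u|^5$ on $\mathbb R$ for some constant $C$, we have $(T(Z)-L(Z))/a^3\to W-W^3/3$ in $L^2$. Therefore
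\begin{equation}\label{eq:asym1}
a^{-6}E(T(Z)-L(Z))^2\to E(W-W^3/3)^2=\tfrac23 .
\end{equation}
We claim that
\begin{equation}\label{eq:asym2}
K^2q_K(T(Z)/a)\to\sqrt3\,\pi/2 .
\end{equation}
The distribution varies with $K$, so we compare it with fixed ones before using (F2).

For the upper bound, $T/a$ is $1$-Lipschitz, so $q_K(T(Z)/a)\le q_K(Z)$. For $a<1$,
\[
p(z)=e^{-a^2/2}\varphi(z)\cosh(az)\le\varphi\big(z\sqrt{1-a^2}\big).
\]
A change of variables then gives $q_K(Z)\le(1-a^2)^{-3/2}d_K$.

For the lower bound, $T(Z)/a$ has density $p(a^{-1}\artanh(au))/(1-a^2u^2)$ on $|u|<1/a$. This converges to $\varphi(u)$ uniformly on compact sets. For fixed $r>0$ and $\varepsilon\in(0,1)$, it is eventually at least $(1-\varepsilon)\varphi\mathbf 1_{[-r,r]}$. Applying (F2) to the truncated normal law gives
\[
\liminf K^2q_K(T(Z)/a)\ge\frac{1-\varepsilon}{12}\Big(\int_{-r}^r\varphi^{1/3}\Big)^3 .
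\]
Letting $\varepsilon\to0$ and $r\to\infty$ proves \eqref{eq:asym2}.

By \eqref{eq:gap}, \eqref{eq:asym1} and \eqref{eq:asym2},
\[
\frac{K^2}{a^2}\Big(\frac1{1+a^2}-e_K\Big)\to\frac23c^2-\frac{\sqrt3\,\pi}2 .
\]
The limit changes sign at $c^*=\frac12\sqrt{3\sqrt3\,\pi}$. So for large $K$, the critical value $a_K=\mu_K/\sqrt{1-\mu_K^2}$ satisfies $Ka_K^2>c$ if $c<c^*$, and $Ka_K^2<c$ if $c>c^*$. Thus $Ka_K^2\to c^*$, which gives \eqref{eq:law}. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

A minimizer of $e(\cdot,a)$ exists and solves \eqref{eq:lloyd}. Suppose that $(t_j)$ and $(t_j')$ are distinct solutions. After exchanging them if necessary, we can choose $j$ with
\[
t'_j-t_j=\max_{1\le i<K}(t'_i-t_i)>0 .
\]
Let $k,h$ be the lengths of the cells to the left and right of $t_j$, and define $k',h'$ likewise. The choice of $j$ gives $k'\ge k$ and $h'\le h$, and this remains true for unbounded cells. By the monotonicity of \eqref{eq:psi},
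\[
0=\Psi(t_j',k',h')>\Psi(t_j,k,h)=0,
\]
a contradiction. The solution is thus unique. Its reflection $(-t_{K-j})$ is also a solution, so it is symmetric. Finally, by \eqref{eq:reg}, $f$ maximizes $D(f)$ exactly when some $rf+s$ attains $e_K$. Here $r\ne0$ because $e_K<1$. \qed

\subsection{Proof of Theorem \ref{thm:bt}}

For given thresholds, let $\bar e$ be the least value of $e(f,a)$ over the outputs. It is attained at the conditional means $c_j$. The derivatives with respect to the outputs vanish there, so
\[
\frac{\partial\bar e}{\partial t_j}=p(t_j)(c_{j+1}-c_j)\big(2T(t_j)-c_j-c_{j+1}\big).
\]
This has the sign of $\Psi$ at $t_j$.

(a) With one threshold, \eqref{eq:reg} gives $\bar e=1/(D_b+\frac12)$, which is even by symmetry. The function $\Psi(t,\infty,\infty)$ is strictly increasing and vanishes at $0$. Hence $D_b$ decreases strictly in $|\tau|$. Theorem~\ref{thm:unique} gives $D_b(0)=D_2$, and so $1-e_2=(2\Phi(a)-1)^2$. By \eqref{eq:reg}, $G_K=1$ is equivalent to $1-e_K=\mu^2$, which yields \eqref{eq:mu2}. As $|t|\to\infty$, one cell has vanishing probability and the conditional mean of $S$ on the other tends to $0$. So $\bar e\to1$ and $D_b\to\frac12<D$. The remaining claims follow from Theorem~\ref{thm:main}.

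(b) With thresholds $\pm t$, the conditional means are $-c,0,c$, where $c=(\beta-\alpha)/(\beta+\alpha)$. The best step function is thus a multiple of $f_t$, and
\[
\frac1{D_t+1/2}=\bar e=1-\frac{(\beta-\alpha)^2}{\alpha+\beta}.
\]
By symmetry, $d\bar e/dt=2\,\partial\bar e/\partial t_2$. This derivative and $2T(t)-c$ both have the sign of $\Psi(t,2t,\infty)$, which is strictly increasing in $t$. By Theorem~\ref{thm:unique}, it vanishes at the positive threshold of the optimal three-level quantizer. This proves the claims on \eqref{eq:tau3}, on the monotonicity of $D_t$, and on $D_3$. The equation for $\mu_3$ is $1-e_3=\mu^2$. Finally, $D_t\to\frac12$ as $\tau\to\infty$, and $D_t(0)=D_b(0)$. Together with Theorem~\ref{thm:main}, these give the description of the enhancing thresholds. \qed

\subsection{Proof of Theorem \ref{thm:ng}}\label{sec:ng}

For Gaussian $W$ no such $K$ exists, since every $\mu_K$ is positive. Let $W$ be non-Gaussian, with density $\rho$ and distribution function $H$. We treat three ranges of $a$ and take the largest of the three numbers of levels.

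\paragraph{Small separations.} This step combines the weak-signal efficacy of a quantizer \citep{kassam1977} with Stein's characterization of the normal law. Call $t$ regular if $H'(t)=\rho(t)<\infty$, which holds almost everywhere. Let $f$ be a step function with finitely many jumps $\Delta_j$, all at regular points $t_j$. As $a\to0$,
\[
\frac\ell a=\sum_j\Delta_j\frac{H(t_j+a)-H(t_j-a)}{2a}\to J(f):=\sum_j\Delta_j\rho(t_j),\qquad v\to\Var f(W).
\]
If some such $f$ has $J(f)>\sqrt{\Var f(W)}$, then $D(f)>D$ for all small $a$, as required. Suppose that none does.

Let $g\in C^1$ have a compactly supported derivative, and put $f_{h,u}(z)=g(u+h\lfloor(z-u)/h\rfloor)$ for $h>0$. This step function has finitely many jumps and lies within $h\|g'\|_\infty$ of $g$. For almost every $u\in(0,h)$, its jumps are at regular points. Averaging over $u$ gives
\[
E\,\frac{g(W)-g(W-h)}h=\frac1h\int_0^hJ(f_{h,u})\,du\le\sqrt{\Var g(W)}+h\|g'\|_\infty .
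\]
Letting $h\to0$ yields $Eg'(W)\le\sqrt{\Var g(W)}$. Since $EW^2<\infty$, cutting off $g'$ and using dominated convergence extends this to every $g\in C^1$ with bounded derivative.

Take $g(z)=z+\varepsilon g_0(z)$, where $g_0(z)$ is $\cos(sz)$ or $\sin(sz)$. The inequality holds for all real $\varepsilon$, with equality at $0$. Differentiating there gives $Eg_0'(W)=E[Wg_0(W)]$. The characteristic function $\chi$ of $W$ then satisfies $\chi'(s)=-s\chi(s)$. So $W$ is Gaussian, a contradiction.

\paragraph{Large separations.} The sign function gives $e_2(a)\le4P(|W|\ge a)$. This is $o(a^{-2})$ because $EW^2<\infty$. Hence $e_2(a)<1/(1+a^2)$ for all large $a$.

\paragraph{Intermediate separations.} Fix $a>0$, and suppose that $T(Z)=L(Z)$ almost surely. Since $|T|\le1$, both $Z$ and $W$ are then bounded. Let $b$ be the essential supremum of $W$. The event $\{Z>b-a\}$ has positive probability and forces $S=1$ almost surely. On it $L(Z)=T(Z)=1$, which is impossible because $Z$ has a density.

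Thus $E(T(Z)-L(Z))^2>0$ for every $a>0$. Uniform quantization of $[-1,1]$ gives $q_K(T(Z))\le K^{-2}$. By \eqref{eq:gap}, the sets $\{a:e_K(a)<1/(1+a^2)\}$ therefore cover $(0,\infty)$. They are open and increase with $K$. So one of them contains the compact interval left by the two previous cases. \qed

\end{document}
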